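# ASYMPTOTIC VALIDITY AND OPTIMALITY OF BAYESIAN OVERDOSE CONTROL UNDER A MISSPECIFIED MODEL

Claude

*Autonomous unpublished manuscript*

Escalation with overdose control (EWOC) treats each patient at the $\alpha$-quantile of the posterior distribution of the maximum tolerated dose under a two-parameter working model, such as the logit or probit. Its overdose guarantee is shown to be asymptotically correct in the frequentist sense even when the model is false. The doses range over an interval, and the prior satisfies regularity conditions met by the original EWOC prior. The true toxicity curve is any Lipschitz function with values in $(0,1)$ which meets the target once, at an interior dose, with a positive slope and a quadratic remainder. For fixed $\alpha\le\frac12$ the overdose probability tends to $\alpha$, and no design which keeps this level at nearby curves underdoses less in the limit. For nonrandom nonincreasing levels $\alpha_n\le\frac12$, no smaller than a power of $1/\log n$, overdoses cease with probability one if and only if $\sum n^{-1}\alpha_n\log(1/\alpha_n)<\infty$.

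*AMS subject classifications.* 62L20, 62L05, 62F15.

*Key words and phrases.* Stochastic approximation, overdose control, sequential design, misspecified model, integral test.

**1. Introduction.** Let $P(x)$, $0\le x\le1$, be the probability that dose $x$ causes a toxic reaction. Fix a target $0<p<1$ and put $M(x)=P(x)-p$. The zero $\theta$ of $M$ is the maximum tolerated dose. Patients are treated at successive doses $X_1,X_2,\cdots$, and their responses may be represented as

$$Y_n=1\{U_n\le P(X_n)\},\qquad n=1,2,\cdots,\tag{1}$$

where the $U_n$ are independent and uniform on $(0,1)$.

Eichhorn and Zacks (1973) sought doses which converge to $\theta$ while $\Pr\{X_n>\theta\}$ stays below a prescribed level. They worked in a normal linear model. Anbar (1977) dispensed with the model by adding a bias to the Robbins–Monro recursion, and obtained a different guarantee: almost surely $X_n>\theta$ only finitely often. His constants have to be chosen from bounds on the slope of $M$.

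A descendant of these procedures which is used in cancer trials is the EWOC design of Babb, Rogatko and Zacks (1998). It adopts a working curve $F(b(x-\gamma))$, where $F(0)=p$, and a prior $\Pi$ for $(\gamma,b)$ on $\Omega=(0,1)\times(0,\infty)$. The first dose is fixed arbitrarily. With $\Pi_n$ denoting the posterior after $n$ patients, the later doses are defined by

$$\Pi_n\{\gamma<X_{n+1}\}=\alpha_n,\qquad n=1,2,\cdots.\tag{2}$$

Equation (2) controls the overdose probability on average over the prior, provided the model is true. It gives no guarantee at a fixed curve. The convergence theorem of Zacks, Rogatko and Babb (1998) concerns a correctly specified one-parameter model, and does not determine this probability either. Tighiouart and Rogatko (2010), who review that theorem, report that their clinical collaborators never chose the one-parameter model.

There are reasons to doubt the guarantee. Posterior probabilities are generally miscalibrated under a false model (Kleijn and van der Vaart (2012)). Calibration here also requires the slope of $P$ at $\theta$ to be learned (see the Remark in Section 4), although the doses collapse to a point. The closest earlier results concern non-Bayesian designs without overdose control. Anbar (1978) and Lai and Robbins (1981) estimated the slope along a Robbins–Monro process, and Wu (1985) and Ying and Wu (1997) related maximum likelihood recursions to such processes; see Cheung (2010). In that work the slope is fixed or its estimate is truncated. Without truncation, the least squares recursion can converge to a wrong point (Lai and Robbins (1982)).

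This paper shows that, under conditions (3)–(9) below and with no truncation,

$$X_{n+1}=\theta-\frac1{nM'(\theta)}\sum_{i=1}^n(1\{U_i\le p\}-p)-\frac{\{p(1-p)\}^{1/2}}{n^{1/2}M'(\theta)}\big[\Phi^{-1}(1-\alpha_n)+O((\log n)^{-1/4})\big]\quad\text{a.s.}$$

Thus the dose is asymptotically the lower confidence bound of an observer who knows the slope and sees how every patient would have responded at $\theta$ itself. The working model and the prior disappear from the leading terms. It follows that (2) meets the requirement of Eichhorn and Zacks asymptotically, and does so optimally. An exact criterion for Anbar's property also follows.

The results are asymptotic and no finite-sample bound is claimed. They concern a continuum of doses; for the obstruction on a finite grid see Azriel, Mandel and Rinott (2011).

**2. Convergence of the EWOC process on average.** This section bounds the cumulative squared error and the posterior moments of the slope. Put $v=p(1-p)$ and $\mathscr F_n=\sigma(U_1,\cdots,U_n)$. The following conditions are used throughout.

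(3) $P$ is Lipschitz, $0<P<1$, $0<\theta<1$, and $(x-\theta)M(x)>0$ for $x\ne\theta$.

(4) $M(x)=\mu(x-\theta)+O((x-\theta)^2)$, with $\mu>0$.

(5) $F$ is a distribution function, normalized by $F(0)=p$ and $F'(0)=v$. Both $\log F$ and $\log(1-F)$ have negative second derivatives and bounded third derivatives on the line.

(6) $\alpha_n$ is a function of $Y_1,\cdots,Y_n$ with $0<\alpha_n\le\frac12$, and $\alpha_n\ge(\log n)^{-A}$ for some constant $A$ and all large $n$.

The prior has a positive continuous density $\pi$. For some $m\ge1$ and every compact interval $J\subset(0,1)$ there are constants such that

(7) $\log\pi(\gamma,b)\ge-C\{1+b-\log\min(\gamma,1-\gamma,b)\}^m$ on $\Omega$;

(8) $|\partial\log\pi/\partial\gamma|\le C(1+b)^m$ and $\pi(\gamma,b)\le C_j(1+b)^{-j}$ for $\gamma\in J$ and $j=1,2,\cdots$;

(9) $\pi(\gamma,b)\le C\pi(\gamma',b')$ for $0<\gamma<1$, $\gamma'\in J$ and $b\le b'\le1$.

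The logit and probit models satisfy (5). The original EWOC prior makes $\gamma$ and $F(-b\gamma)$ independent and uniform on $(0,1)$ and $(0,p)$. Its density $\gamma F'(-b\gamma)/p$ satisfies (7)–(9) in both models. So does a nondegenerate normal prior for the intercept and $\log b$, conditioned on $0<\gamma<1$.

Write $T_n=\sum_{i\le n}(X_i-\theta)^2$ and $Q_n=T_n+\log n$.

THEOREM 1. *Under* (3)–(9), *with probability one,*

$$\int b^j\,d\Pi_n=O(Q_n^3)\quad\text{for every } j\ge1,\qquad T_n=O(n^\eta)\quad\text{for every }\eta>0 .$$

PROOF. In all proofs the dose axis is translated so that $\theta=0$, and the dose interval is called $I$. Estimates hold almost surely for large $n$. The positive constants $c,C$ may change from line to line and may depend on the sample point, but not on $n$. Unmarked sums run over $i\le n$.

By (3) and (4), $M(x)=k(x)x$ with $c\le k\le C$ and $|k(x)-\mu|\le C|x|$. Put $\xi_i=Y_i-p$ and $\varepsilon_i=\xi_i-M(X_i)$. A square integrable martingale $N_n$ with predictable variation $\langle N\rangle_n$ satisfies

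$$N_n=O(1+\langle N\rangle_n^{1/2+\eta})\quad\text{a.s. for every }\eta>0,\tag{10}$$

by martingale convergence and Kronecker's lemma. This and Azuma's inequality give

$$cT_n-C\le\sum\xi_iX_i\le CQ_n,\qquad \Big|\sum\xi_i\Big|\le C(nQ_n)^{1/2}.\tag{11}$$

Let $g=(F-p)/v$ and $\lambda_i(u)=\log(1+\xi_ig(u))$. This equals $\log(F(u)/p)$ if $Y_i=1$ and $\log((1-F(u))/(1-p))$ if $Y_i=0$. Since $\xi_i^2=v+(1-2p)\xi_i$, there is a constant $\kappa$ such that

$$\lambda_i(0)=0,\qquad\lambda_i''<0,\qquad\lambda_i'(u)=\xi_i+(\kappa\xi_i-v)u+O(u^2)\quad\text{uniformly in }u.\tag{12}$$

Put $\ell_n(\gamma,b)=\sum\lambda_i(b(X_i-\gamma))$, $L_n=e^{\ell_n}$ and $Z_n=\int L_n\,d\Pi$. Then $d\Pi_n=L_n\,d\Pi/Z_n$. A parameter will often be identified with the line $u(x)=b(x-\gamma)$, of which $\ell_n$ is a concave function. Finally, let $\bar X=\bar X_n$ be the mean dose, $d_i=X_i-\bar X$, and $S_n=\sum d_i^2=T_n-n\bar X^2$.

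*Step 1: the normalizing constant.* Write lines as $a+b(x-\bar X)$, so that $d\gamma\,db=b^{-1}da\,db$. Let $\omega=(a,b)$ correspond to a point of a fixed compact set $K\subset\Omega$. If $|\delta_1|\le cn^{-1/2}$ and $|\delta_2|\le cQ_n^{-1/2}$, then $\omega\pm\delta$ correspond to points of a slightly larger compact set, and

$$\ell_n(\omega+\delta)+\ell_n(\omega-\delta)\ge2\ell_n(\omega)-C(n\delta_1^2+S_n\delta_2^2)\ge2\ell_n(\omega)-C.$$

Hence $L_n(\omega+\delta)+L_n(\omega-\delta)\ge cL_n(\omega)$. Integration over $\delta$ gives

$$\sup\nolimits_KL_n\le C(nQ_n)^{1/2}Z_n.\tag{13}$$

For small fixed $b$, (11) and (12) give $\ell_n(0,b)\ge b\sum\xi_iX_i-Cb^2T_n\ge cT_n-C$. Since $Q_n\le2n$,

$$\log Z_n\ge cT_n-2\log n.\tag{14}$$

Now let $1\le B\le n$. On $b\le B+1$ the gradient of $\ell_n$ in $(\gamma,b)$ is $O(n^4)$. Within distance $3n^{-4}$ of any point with $b\le B$ lies a square of side $n^{-4}$ whose distance from the boundary of $\Omega$ is at least $n^{-4}$. Integrating over this square and using (7) gives

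$$\sup\nolimits_{b\le B}\ell_n\le\log Z_n+C(B+\log n)^m.\tag{15}$$

*Step 2: steep curves.* Each steep line will be compared with a line of fixed slope which is closer to the truth at every dose. The function $\psi=F^{-1}\circ P$ is Lipschitz and has the sign of $x$. Let $\Lambda$ be twice its Lipschitz constant.

For $b>\Lambda$ the function $b(x-\gamma)-\psi(x)$ is increasing. Let $x_0$ be its zero in $I$ or, if there is none, the endpoint at which its absolute value is smallest. Put $\gamma^*=x_0-\psi(x_0)/\Lambda$. Then

$$\Lambda(x-\gamma^*)=\psi(x_0)+\Lambda(x-x_0)$$

lies between $\psi(x)$ and $b(x-\gamma)$ for every $x\in I$. The point $\gamma$ lies between $0$ and $x_0$, and $\gamma^*$ lies between $x_0/2$ and $x_0$. Hence $|\gamma|\le2|\gamma^*|$. The map $x_0\mapsto\gamma^*$ is continuous and takes $I$ into its interior, so $\gamma^*$ ranges in a compact interior interval $J^*$.

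At the dose $X_i$, write $P$, $F_1$ and $F_*$ for the true toxicity probability and those given by $(\gamma,b)$ and $(\gamma^*,\Lambda)$. Given $\mathscr F_{i-1}$, the ratio of the two working likelihoods of $Y_i$ has expectation

$$P\frac{F_1}{F_*}+(1-P)\frac{1-F_1}{1-F_*}=1+\frac{(F_1-F_*)(P-F_*)}{F_*(1-F_*)}\le1 .$$

Inequalities of this kind are a standard tool for misspecified models (Kleijn and van der Vaart (2006)); here the denominator varies with the numerator.

Let $w(t)=t\log^2(20/t)$. On $(0,2]$ it is increasing and $1/w$ is integrable. The variables

$$H_n=\int_{b>\Lambda}\frac{L_n(\gamma,b)}{L_n(\gamma^*,\Lambda)}\,\frac{b^j}{w(|\gamma|)}\,d\Pi$$

satisfy $E(H_{n+1}\mid\mathscr F_n)\le H_n$.

By (3), both a response 0 and a response 1 eventually occur at interior doses, and from then on $H_n$ is finite. To see this, take a compact interior interval $J$ having $0$ and these two doses in its interior. The integral over $\gamma\in J$ is finite by (8). For $\gamma\notin J$ one has $L_n\le Ce^{-cb}$ at each fixed $n$, because log-concavity gives $F$ exponential tails. The convergence theorem, applied for all integers $r,N$ to the supermartingales $(H_n1\{H_r\le N\})_{n\ge r}$, now gives $\limsup H_n<\infty$ a.s. Therefore

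$$\int_{b>\Lambda}b^j\,d\Pi_n\le C\sup_{t\in J^*}w(2|t|)L_n(t,\Lambda)/Z_n.$$

For $|u|\le\Lambda$ one has $\lambda_i(u)\le\xi_iu-cu^2$, so (11) gives $\ell_n(t,\Lambda)\le CQ_n-cnt^2$. If $|t|\ge C'(Q_n/n)^{1/2}$ with $C'$ large, then $L_n(t,\Lambda)\le e^{-2Q_n}\le Z_n$ by (14). For the other $t$ one has $w(2|t|)\le C(Q_n/n)^{1/2}\log^2n$, and (13) applies. The supremum is thus at most $CQ_n\log^2n\le CQ_n^3$. This proves the first assertion.

*Step 3: the cumulative error.* Let $\bar g_i=\int g(b(X_i-\gamma))\,d\Pi_{i-1}$ and $G_n=\sum\bar g_i^2$. Since $Z_i/Z_{i-1}=1+\xi_i\bar g_i$, (10) gives

$$\log Z_n\le\sum\xi_i\bar g_i\le C(T_nG_n)^{1/2}+C(1+G_n).$$

By (14), $T_n\le C(G_n+\log n)$. It remains to bound $G_n$.

Fix $0<\eta<1$ and let $R_n=\{b\le n^\eta,\ \ell_n\ge\log Z_n-\log n\}$. This is a convex set of lines, and $\Pi_n(R_n^c)\le2/n$ by Step 2. By (2) and (6), it contains lines with zeros on both sides of $X_{n+1}$. It therefore contains a line $u_0$ with $u_0(X_{n+1})=0$.

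Let $n<N$ and $B=N^\eta$. Divide $I$ into $\lceil B\rceil$ cells of equal length. For $u\in R_n$ put $\delta=(u-u_0)/(4B)$, so that $|\delta|\le\frac12$ on $I$. The lines $u_0$, $u_0+\delta$ and $u_0+2\delta$ belong to $R_n$, and (15) gives

$$2\ell_n(u_0+\delta)-\ell_n(u_0)-\ell_n(u_0+2\delta)\le CB^m .$$

Each observation contributes a nonnegative amount to the left side. If $X_i$ is in the cell of $X_{n+1}$, then $|u_0(X_i)|\le1$ and the contribution is at least $c\,\delta(X_i)^2$.

Let $f_i=(1,X_i)^\top$. Let $V_n$ be the identity matrix plus the sum of $f_if_i^\top$ over those $i\le n$ for which $X_i$ is in that cell. The coefficient vector of $\delta$ has squared $V_n$-norm at most $CB^m$. Since $u(X_{n+1})=4B\delta(X_{n+1})$ and $|g(u)|\le C\min(|u|,1)$, the Cauchy–Schwarz inequality gives

$$\bar g_{n+1}^2\le CB^{m+2}f_{n+1}^\top V_n^{-1}f_{n+1}+Cn^{-2}.$$

The quadratic form is at most 2, and hence at most $2\log\{\det(V_n+f_{n+1}f_{n+1}^\top)/\det V_n\}$. As in Lai and Wei (1982), these logarithms telescope, and their sum within each cell is $O(\log N)$. Hence $G_N\le CN^{(m+3)\eta}\log N$. Since $\eta$ is arbitrary, the theorem follows. ∎

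**3. Auxiliary lemmas.** The three lemmas of this section show that the posterior finds the true local slope. Conditions (3)–(9) are assumed. Put

$$\tau=v^{1/2}/\mu,\qquad\beta=\mu/v,\qquad W_n=(nv)^{-1/2}\sum(1\{U_i\le p\}-p),\qquad y_n=(nv)^{-1/2}\sum\xi_i .$$

The martingale $\sum\varepsilon_i-(nv)^{1/2}W_n$ has predictable variation at most $\sum|M(X_i)|\le C(nT_n)^{1/2}$. By (10) and Theorem 1 it is $O(n^{1/3})$. Also $\sum M(X_i)=\mu n\bar X+O(T_n)$. Hence

$$y_n=W_n+n^{1/2}\bar X/\tau+O(n^{-1/6}).\tag{16}$$

The law of the iterated logarithm gives $W_n=O((\log\log n)^{1/2})$. By (11) and Theorem 1, each of $y_n$, $n^{1/2}\bar X$, $S_n$ and $\sum\xi_id_i$ is $O(n^\eta)$ for every $\eta>0$.

Call a sequence *negligible* if it is $O((\log n)^{-D})$ for every $D$. A negligible sequence is eventually smaller than $\alpha_n$. By Theorem 1, $\Pi_n\{b>Q_n^\eta\}$ is negligible for every $\eta>0$.

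Replace $\gamma$ by the coordinate $s=(nv)^{1/2}b(\bar X-\gamma)$, and let $h(b)=\ell_n(\bar X,b)=\sum\lambda_i(bd_i)$. The function $h$ is concave. Put $B_n=n^{1/(20m)}$ and $D_n=\{|s|\le n^{1/20},\ b\le B_n\}$. The standard normal density is denoted by $\phi$.

LEMMA 1. *One has $\Pi_n(D_n^c)=O(1/n)$. There is a measure $\nu_n$ on $[n^{-1/3},B_n]$, of mass at most $1+o(1)$ and with density proportional to $e^{h(b)}\pi(0,b)/b$, such that*

$$d\Pi_n=(1+O(n^{-1/15}))\,\phi(s-y_n)\,ds\,\nu_n(db)\quad\text{on } D_n\cap\{b\ge n^{-1/3}\},\tag{17}$$

$$\Pi_n\{b<n^{-1/3}\}\le C\nu_n[n^{-1/3},n^{-1/4}]+C/n,\tag{18}$$

$$\Pi_n\{|s-y_n|>t\}\le Ce^{-t^2/2}+C/n\qquad\text{for all }t\ge0.\tag{19}$$

PROOF. Let $a=(nv)^{-1/2}s$. Integrate (12) from $bd_i$ to $a+bd_i$ and sum over $i$. Since $\sum d_i=0$,

$$\ell_n=h(b)+a\sum\xi_i-\tfrac12nva^2+\kappa\Big(\tfrac12a^2\sum\xi_i+ab\sum\xi_id_i\Big)+O(n|a|^3+|a|b^2S_n).$$

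For $|s|\le n^{1/20}$ and $b\le B_n$, whether or not $\gamma\in I$, this equals

$$h(b)+y_ns-\tfrac12s^2+O(n^{-1/3}).$$

By concavity in $s$, $\ell_n\le h(b)-n^{1/10}/4$ when $|s|>n^{1/20}$ and $b\le B_n$. There $h(b)\le\log Z_n+Cn^{1/20}$ by (15). Since $\Pi_n\{b>B_n\}=O(1/n)$ by Theorem 1, the first assertion follows.

On $D_n$ the posterior density of $(s,b)$ is therefore

$$\rho_n(1+O(n^{-1/3}))\,\phi(s-y_n)\,e^{h(b)}\pi(\gamma,b)/b$$

for some $\rho_n>0$, with $\pi=0$ outside $\Omega$. Define $\nu_n(db)=\rho_ne^{h(b)}\pi(0,b)\,db/b$. If $b\ge n^{-1/3}$, then $\gamma=O(n^{-7/60})$, so (8) gives $\pi(\gamma,b)/\pi(0,b)=1+O(n^{-1/15})$. This proves (17) and the bound on the mass.

For $b\le n^{-1/4}$ one has $h(b)=o(1)$. Hence (9) gives

$$\rho_n\pi(0,n^{-1/3})\log n\le C\nu_n[n^{-1/3},n^{-1/4}].$$

For $b<n^{-1/3}$ it also gives $\pi(\gamma,b)\le C\pi(0,n^{-1/3})$, while $\gamma\in I$ forces $b\ge|s|n^{-1/2}$. Integration over $b$ shows that $D_n\cap\{b<n^{-1/3}\}$ contributes at most

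$$C\phi(s-y_n)\,(1+\log^+(1/|s|))\,\nu_n[n^{-1/3},n^{-1/4}]$$

to the density of $s$. Since $\int\log^+(1/|s|)\,ds=2$, both (18) and (19) follow. ∎

The next lemma says that the doses cannot settle down too fast. It takes the place of truncation.

LEMMA 2. *For every $\eta>0$, almost surely $S_n\ge Q_n^{1-\eta}$ for all large $n$.*

PROOF. Consider the set $\{|s-y_n|\le|y_n|/2,\ b\le Q_n^\eta\}$. On it $\bar X-\gamma$ has the sign of $y_n$, and $|\bar X-\gamma|\ge c|y_n|n^{-1/2}Q_n^{-\eta}$. By (19), its posterior probability exceeds $\frac12\ge\alpha_n$ when $y_n\ge t_0$, where $t_0$ is a large constant. Its complement has negligible probability when $|y_n|\ge(\log n)^{1/4}$. In either case (2) gives

$$S_{n+1}-S_n=\frac n{n+1}(X_{n+1}-\bar X_n)^2\ge\frac{c\,y_n^2}{nQ_n^{2\eta}}.\tag{20}$$

Suppose first that $T_N\le c_1\log N$, with $c_1$ small. By (16), $y_n\ge t_0$ whenever $n$ is large, $W_n\ge t_0+2$ and $n\bar X_n^2\le\tau^2$. The almost sure central limit theorem (Lacey and Philipp (1990)) states that, with probability one, for all $t$,

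$$\sum\nolimits_{n<N}n^{-1}1\{W_n\ge t\}\sim(1-\Phi(t))\log N.$$

By Hardy's inequality,

$$\sum\nolimits_{n<N}n^{-1}1\{n\bar X_n^2>\tau^2\}\le\tau^{-2}\sum\nolimits_{n<N}\bar X_n^2\le4\tau^{-2}T_N .$$

For small $c_1$, summation of (20) therefore gives $S_N\ge cQ_N^{-2\eta}\log N\ge cQ_N^{1-2\eta}$.

Suppose next that $T_N>c_1\log N$. Call $n$ exceptional if $n\bar X_n^2>C_1(\log n)^{1/2}$, with $C_1$ large. For large exceptional $n$, (16) gives $y_n^2\ge cn\bar X_n^2\ge(\log n)^{1/2}$. Then by (20),

$$T_{n+1}-T_n\le2\bar X_n^2+2(X_{n+1}-\bar X_n)^2\le CQ_n^{2\eta}(S_{n+1}-S_n).$$

If $n$ is not exceptional, then $T_n\le T_{n+1}\le S_n+C_1(\log n)^{1/2}+1$. Sum from the last large nonexceptional index not exceeding $N$, or from a fixed large index if there is none. This gives

$$T_N\le CQ_N^{2\eta}S_N+C(\log N)^{1/2}.$$

Here $Q_N\le CT_N$, so again $S_N\ge cQ_N^{1-2\eta}$. Since $\eta$ is arbitrary, the lemma follows. ∎

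LEMMA 3. *The probability $\Pi_n\{|b-\beta|>(\log n)^{-1/3}\}$ is almost surely negligible.*

PROOF. Write $S=S_n$. By Lemma 2, $S\ge Q_n^{0.99}\ge(\log n)^{0.99}$. Now

$$h'(0)=\sum\xi_id_i=\sum k(X_i)d_i^2+\bar X\sum(k(X_i)-\mu)d_i+\sum\varepsilon_iX_i-\bar X\sum\varepsilon_i .$$

The second term is $O(|\bar X|T_n)=o(1)$. The third is $O(Q_n^{0.55})$ by (10), and the fourth is $O((T_n\log\log n)^{1/2})=O(Q_n^{0.55})$. Thus

$$h'(0)=\sum k(X_i)d_i^2+O(S^{0.6})\ge cS.\tag{21}$$

Since $|h''|\le CS$ on $[0,1]$, there is $b_0>0$ with $h'\ge cS$ on $[0,3b_0]$. Comparison with the interval $[2b_0,3b_0]$ gives $\nu_n\{b\le b_0\}\le Ce^{-cS}\log n$. By (17) and (18), $\Pi_n\{b\le b_0\}$ is negligible.

On $D_n\cap\{b>b_0\}$ one has $\gamma=O(n^{-9/20})$. Hence (2) gives $X_n=O(n^{-9/20})$. Consequently $\sum|X_i|^3$, $\sum|d_i|^3$ and $\sum|X_i|d_i^2$ are bounded. So is

$$\sum\xi_id_i^2=\sum M(X_i)d_i^2+\sum\varepsilon_iX_i^2-2\bar X\sum\varepsilon_iX_i+\bar X^2\sum\varepsilon_i .$$

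Now (12) and (21) give

$$h'(b)=v(\beta-b)S+O(S^{0.6})\qquad\text{uniformly for }0\le b\le2\beta .$$

Put $\delta=S^{-0.35}$. By concavity, $h'\le-c\delta S$ for all $b\ge\beta+\delta$. On $b\ge\beta+3\delta$, therefore, $h$ is at least $c\delta^2S=cS^{0.3}$ below its minimum on $[\beta+\delta,\beta+2\delta]$. The corresponding statement holds to the left of $\beta$. The measure $\pi(0,b)\,db/b$ has mass $O(\log n)$ on $[n^{-1/3},\infty)$, so

$$\nu_n\{|b-\beta|\ge3\delta\}\le C\delta^{-1}\exp(-cS^{0.3})\log n.$$

This is negligible, and $3\delta\le(\log n)^{-1/3}$ for large $n$. The lemma follows from (17) and (18). ∎

**4. Overdose control and approximation from below.** The lemmas will now be used to locate the posterior quantile. Let $z_n=\Phi^{-1}(1-\alpha_n)$. By (6), $z_n=O((\log\log n)^{1/2})$.

The definition of $s$ and (16) give

$$n^{1/2}\gamma/\tau+W_n=-(s-y_n)+s(1-\beta/b)+O(n^{-1/6}).$$

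By Lemmas 1 and 3, the posterior law of $s-y_n$ is at negligible total variation distance from $N(0,1)$. Outside a set of negligible posterior probability, the last two terms together are bounded in absolute value by

$$e_n=C\{|y_n|+(\log n)^{1/20}\}(\log n)^{-1/3}.$$

Hence there is a negligible sequence $\delta_n$ such that, for all $x$,

$$\Phi(x-e_n)-\delta_n\le\Pi_n\{n^{1/2}\gamma/\tau+W_n\le x\}\le\Phi(x+e_n)+\delta_n.\tag{22}$$

Since $\phi(z_n+1)\ge(\log n)^{-C}$ and $e_n\ge(\log n)^{-1/3}$, both numbers $|\Phi(-z_n\pm e_n)-\alpha_n|$ eventually exceed $\delta_n$. Thus (2) and (22) give

$$|n^{1/2}X_{n+1}/\tau+W_n+z_n|\le2e_n.\tag{23}$$

It remains to bound $y_n$. By (16) and (23),

$$|X_{n+1}|\le C(n^{-1}\log\log n)^{1/2}+\frac1{4n}\sum|X_i|.$$

Since $(n+1)^{1/2}-n^{1/2}\ge0.4\,n^{-1/2}$, induction yields $\sum|X_i|=O((n\log\log n)^{1/2})$. Therefore $y_n=O((\log\log n)^{1/2})$ and $e_n=O((\log n)^{-1/4})$. With $\theta$ restored, (22) and (23) prove the main result.

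THEOREM 2. *Let the doses be given by* (2), *and assume* (3)–(9). *Then with probability one*

$$X_{n+1}=\theta-\tau n^{-1/2}\{W_n+z_n+O((\log n)^{-1/4})\},\tag{24}$$

$$\sup\nolimits_x\big|\Pi_n\{n^{1/2}(\gamma-\theta)/\tau\le x\}-\Phi(x+W_n)\big|=O((\log n)^{-1/4}).\tag{25}$$

In particular $\Pi_n\{\gamma\le\theta\}$ is asymptotically uniform on $(0,1)$. Equal-tailed credible intervals for the maximum tolerated dose therefore have their nominal coverage in the limit.

Optimality can only be discussed if the overdose bound is imposed at nearby curves too, since a design could otherwise simply guess $\theta$. For real $t$ and large $n$ put

$$P_{n,t}=P+tn^{-1/2}\{P(1-P)\}^{1/2},$$

and let $\Pr_{n,t}$ refer to responses generated by this curve. Call a sequential design $X_n'$, possibly randomized, *locally feasible at level $\alpha$* if, for every $t$,

$$\limsup\nolimits_n\Pr\nolimits_{n,t}\{P_{n,t}(X'_{n+1})>p\}\le\alpha .$$

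THEOREM 3. *Assume* (3)–(9) *with $\alpha_n=\alpha$ constant, and put $z=\Phi^{-1}(1-\alpha)$.*

(a) *$\Pr\{X_n>\theta\}\to\alpha$, and $n^{1/2}(X_n-\theta)\to_{\mathscr L}N(-\tau z,\tau^2)$.*

(b) *The proportion of the first $n$ patients who are overdosed converges in law to the Lebesgue measure of $\{0\le t\le1:\mathbb B(t)>zt^{1/2}\}$, where $\mathbb B$ is standard Brownian motion.*

(c) *The design* (2) *is locally feasible at level $\alpha$. For every design which is locally feasible at this level, and every $t\ge0$,*

$$\limsup\nolimits_n\Pr\{n^{1/2}(\theta-X'_{n+1})\le\tau t\}\le\Phi(t-z)=\lim\nolimits_n\Pr\{n^{1/2}(\theta-X_{n+1})\le\tau t\}.$$

PROOF. Part (a), and the equality in (c), follow from (24) and the central limit theorem.

For (b), fix $\eta>0$. Apart from finitely many indices, $-W_i>z+\eta$ implies $X_{i+1}>\theta$, which in turn implies $-W_i>z-\eta$. Apply Donsker's theorem to the two bounding proportions and let $\eta\to0$.

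For (c), consider any design. Let $\zeta_i$ be its $i$th response, standardized by its conditional mean and variance under $P$. The $\zeta_i$ are bounded martingale differences with conditional variance one. Hence $\Delta_n=n^{-1/2}\sum\zeta_i\to_{\mathscr L}N(0,1)$, and

$$\log\frac{d\Pr_{n,t}}{d\Pr}=\sum\log(1+tn^{-1/2}\zeta_i)=t\Delta_n-\tfrac12t^2+o_p(1).$$

Write $x=\theta+\tau un^{-1/2}$. By (3) and (4), for fixed $\eta>0$ and large $n$, one has $P_{n,t}(x)>p$ whenever $u\ge-t+\eta$, and $P_{n,t}(x)<p$ whenever $u\le-t-\eta$.

For the design (2), $X_n\to\theta$, and so $\Delta_n-W_n=o_p(1)$. By (24) and Le Cam's third lemma, $n^{1/2}(X_{n+1}-\theta)/\tau\to_{\mathscr L}N(-t-z,1)$ under $\Pr_{n,t}$. The overdose probability under $\Pr_{n,t}$ thus tends to $\alpha$.

For any locally feasible design, the event $\{n^{1/2}(\theta-X'_{n+1})\le\tau t\}$ has probability at most $\alpha+o(1)$ under $\Pr_{n,t+\eta}$. By the Neyman–Pearson lemma and the expansion above, its probability under $\Pr$ is at most $\Phi(t+\eta-z)+o(1)$. Let $\eta\to0$. ∎

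The limit in (b) has mean $\alpha$ but is not constant. Thus $\alpha$ is the limiting expected proportion of overdoses, while the proportion in a single trial stays random however long the trial is. To make overdoses cease, the level must decrease.

THEOREM 4. *Assume* (3)–(9), *with $\alpha_n$ nonrandom and nonincreasing. If*

$$\sum\nolimits_nn^{-1}\alpha_n\log(1/\alpha_n)<\infty,\tag{26}$$

*then almost surely $X_n\to\theta$ and $X_n<\theta$ for all large $n$. If the series diverges, then almost surely $X_n>\theta$ infinitely often.*

PROOF. If $z_n$ is bounded, the series diverges, and the conclusion follows from (24) and the law of the iterated logarithm.

Suppose $z_n\to\infty$. By Feller's (1943) test, for a positive nondecreasing sequence $t_n$, the probability that $-W_n>t_n$ infinitely often is zero or one according as $\sum n^{-1}t_ne^{-t_n^2/2}$ converges or diverges. Both sequences $t_n=z_n\pm1/z_n$ are eventually positive and nondecreasing. For each, $t_ne^{-t_n^2/2}$ lies between two positive multiples of $\alpha_n\log(1/\alpha_n)$. The remainder in (24) is $o(1/z_n)$. The lower sign therefore gives the first assertion and the upper sign the second. ∎

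For example, if $\alpha_n=(\log n)^{-1}(\log\log n)^{-r}$ for large $n$, overdoses cease exactly when $r>2$. In that case, eventually,

$$0<\theta-X_n=O((n^{-1}\log\log n)^{1/2}).$$

This is approximation from below at Anbar's rate, and it uses no bound on the slope of $M$.

REMARK. Convergence of the doses does not by itself give overdose control, and a one-parameter working model may fail to provide it. Suppose that $Y_n$ is normal with mean $\mu(X_n-\theta)$ and known variance $\sigma^2$. Apply (2) with a constant level $\alpha<\frac12$, a flat prior for $\gamma$, and the linear working mean $b(x-\gamma)$ with $b$ fixed. The doses then satisfy exactly

$$X_{n+1}=X_n-(bn)^{-1}\{Y_n+z\sigma(n^{1/2}-(n-1)^{1/2})\},$$

which is a procedure of Anbar's form. If $r=\mu/b>\frac12$, this linear recursion shows that the normal variable $n^{1/2}(X_n-\theta)$ has limiting mean $-z\sigma/\{b(2r-1)\}$ and limiting variance $\sigma^2/\{b^2(2r-1)\}$. The doses converge to $\theta$, but the overdose probability tends to $\Phi(-z(2r-1)^{-1/2})$. This equals $\alpha$ only if $b=\mu$, and it approaches $\frac12$ as $r$ grows. Lemma 3 shows that the two-parameter design finds the required slope by itself.
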